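# Video Retrieval Under Varying Tastes: Near-Minimax Regret for Every Finite Video Metric and Context Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—A retrieval system that learns from feedback knows which videos are similar and which contexts are similar. We determine what this knowledge is worth when the $K$ videos form any finite metric space, the $N$ contexts form any weighted graph, and an oblivious adversary chooses the contexts and bounded rewards. The variation of a policy is the weighted sum, over edges, of the distance between the videos assigned to the two ends. Let $W(P)$ be the largest product $sk$ for which some partition of the contexts into $s$ groups and some set of $k\ge2$ videos satisfy (cut weight)$\times$(diameter) $\le P$. We prove that the minimax regret over $T$ rounds against policies of variation at most $P$ is $\min\{T,\sqrt{TW(P)}\}$, up to a factor $K^{\zeta}\,\mathrm{polylog}(TNK)$ for every fixed $\zeta>0$. One algorithm, which knows $T$ but not $P$, attains the bound for all $P$. In particular, following a video that makes $S$ unit moves along a line costs $\sqrt{T(K+S)}$ up to that factor, whereas switching algorithms guarantee about $\sqrt{TKS}$.**

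***Index Terms*—Video retrieval, contextual bandit, dynamic regret, cover tree, group testing, boosting**

## I. Introduction

Personalized video retrieval rests on the expectation that similar situations call for similar videos. Feng, Zhou, Xu, Ji and Wu [1] turn this expectation into a bandit algorithm. They index the videos by a cover tree, pool the feedback of neighboring contexts, and obtain regret $\tilde O(T^{(d+1)/(d+2)})$, where $d=d_V+d_C$ is the sum of the video and context dimensions. They motivate the work by tastes that keep changing, but their analysis assumes fixed reward distributions. This leaves a basic question: when the right video changes from user to user and from day to day, how much does a similarity index help?

The standard adversarial bounds give it no credit in the cost of exploration. They charge a search of the whole catalog for each change, even when the new video is next to the old one. Searching near the old video seems an obvious remedy, but the system may never have identified that video. It may also have been distracted by unrelated videos that were briefly rewarding.

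We show that these obstacles cost only a subpolynomial factor. Our contributions are as follows.

- We determine the minimax regret for every finite video metric, context graph and variation budget, against an oblivious adversary and up to the factor $\Xi$ in (2) (Theorem 2). The problem is essentially no harder than the hardest family of unrelated bandit problems inside it. Rewards need not be smooth, convex or stationary.
- A single algorithm attains the bound for all budgets simultaneously.
- We obtain, up to the same factor, the minimax dynamic regret in terms of path length for every finite metric space (Corollary 1).
- We allow the mean rewards of [1] to change on cubes of fixed dimension, with each context's best video traveling at most a known distance $P\le T$. The minimax regret is $T^{(d+1)/(d+2)+o(1)}(1+P)^{1/(d+2)}$ (Corollary 2). Bounded drift therefore leaves the stationary exponent unchanged.

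Section II reviews related work and Section III sets up the problem. Sections IV and V solve it when videos and contexts lie on lines. Section VI treats the general case, Section VII discusses complexity, and Section VIII concludes.

## II. Related Work

Bandits in metric spaces were developed in [3], [4], and with contexts in [5]. These works exploit smoothness of the rewards. Cesa-Bianchi *et al.* [6] compete with Lipschitz policies, and their bandit algorithm searches all arms separately in each context cell. Eldowa and Gaillard [7] study nonconvex contextual problems with the stronger two-point feedback.

The closest adversarial results count the changes of the comparator. Exp3.S [2] has regret $\tilde O(\sqrt{TKS})$ against $S\ge1$ switches. Herbster *et al.* [8] obtain $\tilde O(\sqrt{TK\Psi})$ on a graph of users, where $\Psi$ is a resistance-weighted cut size. Pasteris *et al.* [9] give a nearest-neighbor counterpart. These bounds do not use a distance between arms. Path length goes back to Zinkevich [10], and bandit bounds in terms of it are known under convexity [11]. Nguyen *et al.* [12] treat nonstationary Lipschitz bandits through significant shifts and variation of the rewards.

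For the uniform metric, our adaptation to $P$ becomes adaptation to an unknown number of switches. We claim no priority for that special case. Against adaptive adversaries such adaptation is impossible [13].

Several of our ingredients are borrowed. The base learner combines implicit exploration [14] with a bias toward one arm, as in [15]. Random search followed by propagation to neighbors is the idea of PatchMatch [16], and dividing a search among contexts appears in context-lumpable bandits [17], [18]. Binary-code group testing is classical. Taking more risk after accumulating gains follows Even-Dar *et al.* [19]. Our last step is a form of online boosting [20], [21]. The general index uses tree embeddings [22], ideal tree packings [23], and linearized spanning trees as in [8].

## III. Problem Formulation

### A. System Model

In round $t=1,\dots,T$, the system sees a context $c_t\in\mathcal C$, retrieves a video $v_t\in\mathcal V$, and observes only $r_t(v_t)$. The contexts and the functions $r_t:\mathcal V\to[0,1]$ are arbitrary but fixed beforehand. Random sequences that do not react to the system are covered by conditioning. The regret against a policy $f:\mathcal C\to\mathcal V$ is
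$$R_T(f)=\sum_t r_t(f(c_t))-\mathbb E\sum_t r_t(v_t).$$

### B. Context Graph and Video Metric

The $K\ge2$ videos carry a metric $l$. The $N$ contexts are the vertices of a graph, not necessarily connected, with edge weights $w_e>0$. The system knows both structures and $T$. The *variation* of a policy is
$$\operatorname{var}(f)=\sum_{e=\{c,c'\}}w_e\,l(f(c),f(c')).$$

For a partition $\mathcal Q$ of $\mathcal C$, let $w(\mathcal Q)$ be the total weight of the edges between different parts. Define
$$W(P)=\max\big\{|\mathcal Q|\,|S|:\ S\subseteq\mathcal V,\ |S|\ge2,\ w(\mathcal Q)\operatorname{diam}(S)\le P\big\}.\tag{1}$$
For a feasible pair, every assignment of videos from $S$ to the parts of $\mathcal Q$ has variation at most $P$. The trivial partition shows that $W(P)\ge K$.

### C. Notation

For sufficiently large absolute constants $C_0$ and $C_1$, put
$$\lambda=\lceil C_0\ln(TNK)\rceil,\qquad \delta=e^{-\lambda/2},\qquad \Xi=\lambda^{C_1}e^{C_1\sqrt{\ln K\,\ln\lambda}}.\tag{2}$$
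Then $\Xi\le K^\zeta\lambda^{O(1/\zeta)}$ for every $\zeta\in(0,1]$. The choice of $C_0$ makes $1/\delta$ exceed each fixed polynomial in $T,N,K,\lambda$ that occurs in a union bound below.

## IV. Search-and-Share Algorithm

In Sections IV and V, the contexts are $1,\dots,N$, padded so that $N$ is a power of two. The videos are $0,\dots,K-1$, and
$$D(f)=\sum_c|f(c+1)-f(c)|.$$
Contexts may arrive in any order. We aim for regret about $\sqrt{T(K+D(f))}$, so we may assume $K\le T$.

A *cell* is a dyadic interval of contexts. Cells have at most $\lambda$ different depths. For $x\ge1$, the *$x$-pieces* of $f$ are the maximal cells inside which its variation is less than $x$. They partition the contexts. The parent of a piece has variation at least $x$, so
$$\text{each depth contains at most }\max\{1,2D(f)/x\}\text{ pieces.}\tag{3}$$

### A. Algorithm Description

We first solve a weaker problem: collecting a fraction of a comparator's advantage over a default action.

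A *task with $m$ rows* has a default arm $0$ and arms $(i,z)$, where $1\le i\le m$ and $z\in\{0,1,\dots\}$. We always have $m\le(TNK)^3$. An *input* is a fixed sequence of $n\le T$ contexts and reward functions on these arms. The learner does not know $n$. Its *gain* is
$$G=\sum_t\big(r_t(a_t)-r_t(0)\big),$$
where $a_t$ is the arm played.

Fix an integer $B\in[2,K]$ and a rate $\epsilon\in[1/T,1]$. A *level-$j$ comparator* consists of a row $i$ and a nonnegative integer function $f$ with $\min f<B^j$ and $D(f)<B^j$. Its *advantage* is
$$A=\sum_t\Delta_t,\qquad \Delta_t=r_t(i,f(c_t))-r_t(0).$$
We define learners $\mathsf A_j(m)$ recursively.

**The base learner.** $\mathsf A_0(m)$ runs exponential weights on the default arm and the arms $(i,0)$, with learning rate $\eta=\epsilon/m$. The default has initial weight $1$ and parameter $\gamma_0=\epsilon$. Every other arm has initial weight $\eta^2$ and parameter $\gamma_a=\eta$. With $y_t=1-r_t$ and sampling distribution $p_t$, the loss estimates are
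$$\hat y_t(a)=\frac{y_t(a)\,\mathbb I\{a_t=a\}}{p_t(a)+\gamma_a}.$$

**The recursive learner.** For $j\ge1$, an *item* is a pair $(i,b)$ with $0\le b<2B$. It can serve as a row of a smaller task, whose arm $z$ means $(i,z+bB^{j-1})$. There are $2mB$ items. Put
$$\rho_j=\lambda^{7(j+1)},\qquad Q=\lceil\log_2T\rceil,\qquad \omega=\rho_{j-1}B^{j-1}/\epsilon.$$

$\mathsf A_j(m)$ runs $5\lambda^3$ *trials* with independent randomness. Each trial owns a control channel, a sharing channel and $2Q$ test channels. Each round is assigned independently and uniformly to one of the resulting $H\le5\lambda^4$ channels. Control channels and unused channels play the default. A trial proceeds as follows.

*1) Guessing.* Draw a depth and an integer $q\in\{1,\dots,Q\}$ uniformly. Use only the cells of that depth, and set $\theta=2^{q-1}\omega$.

*2) Searching.* In each cell, draw independent uniform items $x_\sigma$, indexed by $\sigma\in\{0,1\}^q$. For $p\le q$ and $\beta\in\{0,1\}$, *test* $(p,\beta)$ is a copy of $\mathsf A_{j-1}(2^{q-1})$ with rows $(x_\sigma:\sigma_p=\beta)$. It serves the rounds of its own channel in that cell.

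The *score* of a test is its total reward minus the total reward of the trial's control rounds in the cell. When the score reaches $\theta$, the test *fires*, and it plays the default from then on.

*3) Reporting.* A cell reports once, at the first time when some $\sigma$ has all its tests $(p,\sigma_p)$ fired. It reports the row index $i$ of $x_\sigma$, breaking ties arbitrarily.

*4) Sharing.* On the sharing channel, each cell runs a copy of $\mathsf A_{j-1}(4B^2)$ with rows $(k,b)$, where $1\le k\le2B$ and $0\le b<2B$. Until the trial's $k$th report, every arm of this row means the default. Afterwards the row is the item $(i_k,b)$, where $i_k$ is the reported index.

The design makes distractions useful. If unrelated arms seldom make tests fire, the fired tests spell out the position of a correct item. If they often do, the tests have already earned enough.

### B. Regret Analysis

**Lemma 1.** *(a) On a fixed input, let $A$ be the advantage of an arm $(i,0)$. With probability at least $1-2e^{-\lambda}$, the gain of $\mathsf A_0(m)$ is at least $A-4\epsilon n-4\lambda m/\epsilon$.*

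*(b) Consider any family of base learners with a common $\epsilon$. Suppose that before each draw, the past determines which of them, if any, serves the round and what its rewards are. For $x>0$, with probability at least $1-2e^{-x}$, their total gain is at all times at least $-4\epsilon n'-3x/\epsilon$. Here $n'$ is the number of rounds they have served.*

*Proof:* We have
$$\langle p_t,\hat y_t\rangle=y_t(a_t)-\sum_a\gamma_a\hat y_t(a),\qquad p_t(a)\hat y_t(a)^2\le\hat y_t(a),\qquad \eta\le\gamma_a.$$
The logarithm of the total initial weight is at most $\epsilon\eta$. The exponential-weights inequality therefore gives, for every arm $a^*$,
$$\sum_t y_t(a_t)\le\sum_t\hat y_t(a^*)+\frac32\sum_{t,a}\gamma_a\hat y_t(a)+\epsilon+\mathbb I\{a^*\ne0\}\frac2\eta\ln\frac1\eta.\tag{4}$$

Let $0\le\beta_a\le\gamma_a$. The inequality $u/(1+u)\le\ln(1+u)$ shows that the played arm satisfies $\beta_a\hat y_t(a)\le\ln(1+\beta_ay_t(a)/p_t(a))$. Hence
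$$\mathbb E_t\exp\Big(\sum_a\beta_a\hat y_t(a)\Big)\le1+\sum_a\beta_ay_t(a).$$
By Ville's inequality, with probability at least $1-e^{-x}$, the sum $\sum_{t,a}\beta_a(\hat y_t(a)-y_t(a))$ never exceeds $x$.

Apply this once with $\beta=\gamma$, noting that $\sum_a\gamma_a=2\epsilon$, and once with $\beta_a=\gamma_a\mathbb I\{a=a^*\}$. Taking $x=\lambda$ gives (a). For (b), sum (4) with $a^*=0$ over the learners that have served a round. There are at most $n'$ of them. Then apply the same two bounds to all their rounds together. ■

Every nondefault action of $\mathsf A_j$ is chosen by a base learner. Thus (b) applies at every level, and its bound does not depend on the number of cells or rows.

**Lemma 2.** *For every fixed input and level-$j$ comparator, with probability at least $1-\delta$, the gain of $\mathsf A_j(m)$ satisfies*
$$G\ge\frac A{\rho_j}-\rho_j\Big(\epsilon n+\frac{(m+B^2)B^j}\epsilon\Big).$$

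*Proof:* Lemma 1 covers the cases $A\le0$ and $j=0$. Assume $A>0$ and $j\ge1$, and argue by induction. Write
$$\rho=\rho_{j-1},\qquad E=\rho\Big(\epsilon n+\frac{(m+B^2)B^j}\epsilon\Big),\qquad \xi_u=\rho\Big(\epsilon n_u+\frac{B^{j+1}}\epsilon\Big),$$
where $n_u$ counts the rounds in cell $u$. Over at most $2B$ disjoint cells, the $\xi_u$ sum to at most $2E$.

*Step 1: choosing a depth.* At some depth, the $B^{j-1}$-pieces of $f$ carry total advantage $A'\ge A/\lambda$. Call these cells *active*. By (3) there are at most $2B$ of them.

For an active cell $u$, put $b_u=\lfloor\min_uf/B^{j-1}\rfloor$. Since $\max f<2B^j$, the pair $(i,b_u)$ is an item. We call it the *correct* item of $u$. The function $f-b_uB^{j-1}$ on $u$, extended by constants on both sides, defines a level-$(j-1)$ comparator in that item.

Set $Y=A'/(4\rho H)$. It suffices to prove
$$G\ge\frac Y{16Q}-14E,\tag{5}$$
because $64QH\lambda\le\lambda^7$. If $Y<9QE$, then Lemma 1(b) gives $G\ge-E$, which implies (5). Assume therefore that $Y\ge9QE$.

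*Step 2: fixing the channels.* Consider any channel, cell $u$ and time interval. By Hoeffding's inequality, the channel's sum of $\Delta_t$ in that cell and interval is within $\xi_u\ge2\sqrt{\lambda n_u}$ of $1/H$ times the full sum. The same holds for $r_t(0)$. All these bounds hold simultaneously except with probability $\delta/2$.

Condition on such an assignment of rounds. The trials are now independent. Up to and including its firing time, a test's score and gain differ by at most $2\xi_u$.

*Step 3: choosing $q$.* Let $A_u(t)$ be the advantage in $u$ up to time $t$. Let $t^*$ be the first time at which the active cells have accumulated advantage $A'/2$. Put
$$\psi_u=\frac{A_u(t^*)}{\rho H}-4\xi_u.$$
Suppose a test contains the correct item of $u$ and is never stopped. By induction and Step 2, its score at time $t^*$ is at least $\psi_u-\theta$ with probability at least $1-\delta$. So if $\psi_u\ge2\theta$, the actual test fires by $t^*$ with that probability.

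The $\psi_u$ of the active cells sum to at least $2Y-8E$. Those below $2\omega$ contribute at most $4B\omega\le E$. Each of the others lies in a range $[2^q\omega,2^{q+1}\omega)$ with $1\le q\le Q$. Hence there are a value of $q$ and a set $U$ of active cells such that
$$\psi_u\ge2\theta\quad(u\in U),\qquad |U|\,\theta\ge\frac Y{4Q}.\tag{6}$$
Since $Y\ge9QE$ and $E\ge mB\omega$, it follows that $|U|2^q\ge2mB$.

*Step 4: the dichotomy.* Consider a trial that guesses this depth and this $q$. We claim that, with probability at least $1/4$, one of the following occurs:

(i) at least $|U|/4$ cells have a fired test;

(ii) one of the first $2B$ reports is $i$ and is made by time $t^*$.

Let $\pi_u$ be the probability that some test of $u$ fires. If the average of $\pi_u$ over $U$ is at least $1/2$, the reverse Markov inequality gives (i) with probability at least $1/3$.

Suppose the average is below $1/2$. Fix $u\in U$. Let $F_\sigma$ be the event that $x_\sigma$ is correct, all tests $(p,\sigma_p)$ fire by $t^*$, and no other test of $u$ ever fires. The other tests do not contain position $\sigma$, so their behavior is independent of $x_\sigma$. Therefore
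$$\Pr(F_\sigma)\ge\frac{1-\pi_u-Q\delta}{2mB}.$$
The $2^q$ events $F_\sigma$ are disjoint, and each makes $u$ report $i$ by $t^*$. Summed over $u\in U$ and $\sigma$, their probabilities are at least
$$\frac{|U|2^q}{2mB}\Big(\frac12-Q\delta\Big)\ge\frac13.$$
Tests in different cells are independent. Thus some cell reports $i$ by $t^*$ with probability at least $1-e^{-1/3}>1/4$. If this is among the first $2B$ reports, (ii) holds. Otherwise at least $2B\ge|U|$ cells have a fired test, and (i) holds.

*Step 5: collecting the gain.* In case (i), choose $\lceil|U|/4\rceil$ fired tests in distinct cells. By Step 2 and (6), they gain at least $Y/(16Q)-4E$ in total.

In case (ii), let $\tau\le t^*$ be the time of that report and $k$ its number. Condition on all the tests. They do not depend on the sharing copies, so those copies now face fixed inputs. In each active cell, use the comparator in row $(k,b_u)$. By the choice of $t^*$, the active cells have advantage at least $A'/2-1$ after $\tau$. By induction, with probability at least $1-2B\delta$, their sharing copies gain at least
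$$\sum_{u\text{ active}}\Big(\frac{A_u(n)-A_u(\tau)}{\rho H}-6\xi_u\Big)\ge2Y-13E.$$

Each trial therefore has probability at least $1/(5\lambda^2)$ of containing a set of at most $2B$ copies with total gain at least $Y/(16Q)-13E$. Some trial does so except with probability $e^{-\lambda}$.

It remains to bound the loss of all other copies. A copy is named by its channel and cell, so there are at most $(2NH+1)^{2B}\le e^{2B\lambda}$ possible sets of at most $2B$ copies. Apply Lemma 1(b), with $x=(2B+1)\lambda$, to the complement of each set. Except with probability $2e^{-\lambda}$, every such complement gains at least $-E$. This proves (5). ■

Now choose
$$B=\min\big\{K,\lceil e^{\sqrt{\ln K\ln\lambda}}\rceil\big\},\qquad L=\lceil\log_BK\rceil,\qquad \kappa=2B^3\rho_L.$$
Let $\mathsf A^\epsilon$ be $\mathsf A_L(1)$, where arm $(1,z)$ means video $z$ if $z<K$ and the default otherwise. For a policy with $D(f)<K$, Lemma 2 gives, with probability at least $1-\delta$,
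$$G\ge A/\kappa-\kappa(\epsilon n+K/\epsilon)\qquad\text{whenever }A\ge0.\tag{7}$$
Moreover, $\kappa\ge\lambda^7$ and $\lambda\kappa^{10}\le\Xi$.

## V. Boosted Search-and-Share Algorithm

The learner $\mathsf A^\epsilon$ needs a suitable rate and collects only a fraction of the advantage. This section removes both restrictions and allows arbitrary variation.

### A. Algorithm Description

*1) The improver.* The improver runs in stages with budgets $b_i=2^i\sqrt{KT}$, $i=0,1,\dots$. Each stage uses fresh randomness. It assigns rounds uniformly among $R=4\lambda^3$ trials and one control channel, which plays the default.

In a stage with budget $b$, each trial draws a depth uniformly. It also draws a rate $\epsilon$ uniformly from the numbers $2^k\sqrt{K/T}\le1$, $k\ge0$. It selects each cell of that depth independently with probability
$$p=\min\{1,b/(\epsilon T)\}.$$
It runs a separate copy of $\mathsf A^\epsilon$ in each selected cell and plays the default elsewhere. Once these copies have served $\lfloor8b/\epsilon\rfloor$ rounds in total, it plays only the default.

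The stage's score is the total reward of its trials minus $R$ times the total control reward. The stage ends when the score reaches $\lambda^5b$. In this way, each stage's exploration is paid for by earlier gains.

*2) Boosting.* Put $\alpha=1/(2\kappa^4)$ and $J=\lceil\alpha^{-1}\ln T\rceil$. Layer $0$ always proposes video $0$. Each layer $k=1,\dots,J$ is an improver whose default is the current proposal of layer $k-1$.

In every round all layers make proposals. The system then draws an independent label $Z_t$ with
$$\Pr(Z_t=k)=q_k\propto(1-\alpha)^{-k},\qquad 0\le k\le J,$$
and retrieves the proposal of layer $Z_t$. Only that layer receives feedback. The other layers discard the round and keep their previous states.

### B. Regret Analysis

Fix any policy $f$ and put $X=\sqrt{T(K+D(f))}$.

**Lemma 3.** *On every fixed input of length at most $T$, the improver satisfies $\mathbb EG\ge\alpha A-\kappa X$, where $A$ is the advantage of $f$.*

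*Proof:* The claim is trivial if $X>T$, so assume $X\le T$. Condition on the start of a stage with budget $b$. We show that the following hold except with probability $\delta$:

(a) the stage's gain is always at least $-16\lambda^4b$;

(b) its score always differs from its gain by at most $\lambda^4b$;

(c) it ends no later than the first round in which the advantage of $f$ since its start reaches $\kappa^4(b+X)$.

Since $1/\epsilon\le b$, Lemma 1(b) shows that a trial, or any fixed subfamily of its copies, loses at most $32b+3\lambda/\epsilon\le4\lambda b$. This gives (a). The difference in (b) is a martingale with increments at most $R$ in absolute value. Azuma's maximal inequality bounds it by $R\sqrt{2T\lambda}\le\lambda^4b$.

For (c), imagine that the stage continues until the specified round. At some depth, the $K$-pieces of $f$ carry at least a $1/\lambda$ share of the advantage. By (3), there are at most $2X^2/(TK)$ of them. By Hoeffding's inequality, their advantage on each trial's channel is at least $2Y$, where $Y=\kappa^3(b+X)$.

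Condition on such an assignment of rounds and consider one trial. Call one of these pieces *large* if its advantage on the trial's channel exceeds $2\kappa^2\sqrt{KT}$. Call it *small* if that advantage is positive but not larger. One of the two kinds carries advantage at least $Y$. Suppose the trial guesses the right depth.

*If the large pieces carry $Y$,* consider the guess $\epsilon=\sqrt{K/T}$. Every cell is selected and the limit on rounds is never reached. When (7) holds in the large pieces, their copies gain at least
$$Y/(2\kappa)-\kappa\sqrt{KT}\ge\kappa b.$$

*If the small pieces carry $Y$,* consider the guess $\epsilon\in(X/(2T),X/T]$. Then $p\ge b/(b+X)$, and we have three estimates.

- The selected small pieces have expected total advantage $\mu\ge\kappa^3b$, with variance at most $2\kappa^2b\mu$. By Chebyshev's inequality, their advantage is at least $\kappa^3b/2$ with probability at least $3/4$.
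- The expected number of rounds in selected cells is at most $b/\epsilon$. It is at most $8b/\epsilon$ with probability at least $7/8$.
- The number of selected pieces, multiplied by $K/\epsilon$, has expectation at most $2bX^2/(\epsilon T)^2\le8b$. It is at most $64b$ with probability at least $7/8$.

When all three bounds and (7) hold, the selected small pieces gain at least $\kappa^2b/2-72\kappa b\ge\kappa b$.

In either case, allowing probability $N\delta$ for failures of (7), the trial gains $\kappa b$ on the designated pieces with probability at least $1/(4\lambda^2)$. Some trial does so except with probability $e^{-\lambda}$. All remaining copies lose at most $16\lambda^4b$. By (b), the score is then at least $(\kappa-17\lambda^4)b\ge\lambda^5b$. This proves (c).

Suppose (a)–(c) hold in every stage, and let $I$ index the final, unfinished stage. A completed stage gains at least $\lambda^5b_i/2$, so $I+1\le\lambda$. Summing over stages gives
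$$G\ge\tfrac12\lambda^5(b_I-b_0)-16\lambda^4b_I\ge b_I-\lambda^5b_0$$
and
$$A\le\sum_{i\le I}\big(\kappa^4(b_i+X)+1\big)\le2\kappa^4(b_I+\lambda X).$$
Thus $G\ge\alpha A-(\lambda+\lambda^5)X$. The exceptional event has probability at most $T\delta$ and costs less than $1$ in expectation. ■

**Theorem 1** (Regret on a line). *For every fixed sequence of contexts and rewards and every policy $f$, the boosted algorithm satisfies*
$$R_T(f)\le(\Xi/\lambda)\sqrt{T(K+D(f))}.$$

*Proof:* Let $v_{k,t}$ be the proposal of layer $k$, and put
$$\Phi_k=\mathbb E\sum_{t=1}^T\big(r_t(f(c_t))-r_t(v_{k,t})\big).$$
Condition on all labels and on the randomness of the layers below $k$. Those layers receive feedback only on their own proposals, so all their proposals are now fixed. Layer $k$ therefore faces a fixed input on the rounds labeled $k$, and Lemma 3 applies.

Remove the conditioning. Since $Z_t$ is independent of the proposals in round $t$, we obtain
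$$q_k(\Phi_{k-1}-\Phi_k)\ge\alpha q_k\Phi_{k-1}-\kappa X.$$
As $(1-\alpha)q_k=q_{k-1}$, this says that $q_k\Phi_k\le q_{k-1}\Phi_{k-1}+\kappa X$. Also $q_0\Phi_0\le(1-\alpha)^JT\le1$. Hence
$$R_T(f)=\sum_kq_k\Phi_k\le(J+1)(1+J\kappa X)\le\kappa^{10}X.\qquad■$$

Theorem 1 applies to any existing cover tree by listing its leaves from left to right. A change of video then contributes at most the size of the smallest cluster containing both videos. The sum of these sizes is Dasgupta's cost for hierarchical clustering [24], which thus gives a regret-based criterion for choosing an index.

## VI. Arbitrary Metrics and Context Graphs

### A. Building the Index

We use the following result of Fakcharoenphol, Rao and Talwar [22]. Every $K$-point metric $l$ admits a random ultrametric $\tilde l\ge l$ such that
$$\mathbb E\,\tilde l(v,v')\le c_0\ln K\cdot l(v,v')\quad\text{for all }v,v',$$
where $c_0$ is an absolute constant. The balls of $\tilde l$ form our cover tree. Number the videos so that every ball is an interval.

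For the contexts, let $x$ minimize $\sum_ex_e^2/w_e$ over the convex hull of the indicator vectors of maximal spanning forests. Independently draw such a forest $F$ with $\Pr(e\in F)=x_e$. List its trees one after another, each in depth-first order. Neither ordering depends on $P$ or $f$.

**Lemma 4.** *Under these orderings, every policy with $\operatorname{var}(f)\le P$ satisfies $\mathbb E D(f)=O(\ln^2K)\,W(P)$.*

*Proof:* Let $\nu(b)=\max\{|\mathcal Q|:w(\mathcal Q)\le b\}$. We first show that, for $b>0$ and any numbers $z_e\in[0,1]$,
$$\sum_ex_ez_e\le\nu(b)\Big(1+\frac2b\sum_ew_ez_e\Big).\tag{8}$$

Call $x_e/w_e$ the *load* of $e$. First-order optimality shows that $F$ is almost surely a minimum spanning forest for the loads. Write $\nu=\nu(b)$ and $\vartheta=2\nu/b$. Let $\mathcal Q$ consist of the $s$ components formed by the edges of load at most $\vartheta$. By Kruskal's rule, $F$ has fewer than $s$ edges of larger load. Therefore
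$$\vartheta\,w(\mathcal Q)\le\sum_{e:\,x_e/w_e>\vartheta}x_e<s.$$

The average boundary weight of a part is thus less than $2/\vartheta=b/\nu$. If $s>\nu$, keep the $\nu$ parts of smallest boundary weight and merge the rest. This gives $\nu+1$ parts with cut weight at most $b$, a contradiction. Hence $s\le\nu$, and splitting the sum in (8) at load $\vartheta$ proves (8).

Now suppose $P>0$. For $1\le k<K$, let $d_k$ be the smallest diameter of a set of $k+1$ videos. If two videos are at least $k$ positions apart, the smallest ultrametric ball containing both has at least $k+1$ points. Their $\tilde l$-distance is then at least $d_k$.

Let $z_e$ be the probability that the videos which $f$ assigns to the ends of $e$ are at least $k$ positions apart. By Markov's inequality,
$$\sum_ew_ez_e\le c_0\ln K\cdot P/d_k.$$
By (1), $\nu(P/d_k)\le W(P)/(k+1)$. So (8), with $b=P/d_k$, bounds the expected number of such edges in $F$ by
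$$(1+2c_0\ln K)\frac{W(P)}{k+1}.$$
Summing over $k$ shows that the expected variation of the video number along $F$ is $O(\ln^2K)W(P)$. If $P=0$, this variation is zero.

Depth-first ordering at most doubles the variation. Passing between trees adds at most $K$ times the number of components, which is at most $W(0)$. ■

### B. Minimax Regret

The lower bound uses a standard construction. Divide the rounds into $s$ consecutive blocks of length at most $\lceil T/s\rceil$. In each block, independently choose one of $k\ge2$ designated videos uniformly. Give it Bernoulli rewards of mean $1/2+\Delta$, and give all other videos mean $1/2$.

By [2, Lemma A.1], in a block of length $n$ any algorithm plays the chosen video at most
$$\frac nk+\frac n2\sqrt{-\frac nk\ln(1-4\Delta^2)}$$
times in expectation. Consequently, against the chosen videos,
$$\Delta\le\tfrac14,\quad 20\lceil T/s\rceil\Delta^2\le k\quad\Longrightarrow\quad\text{expected regret}\ge\Delta T/4.\tag{9}$$
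The largest admissible $\Delta$ gives regret at least $\frac1{26}\min\{T,\sqrt{Tsk}\}$.

**Theorem 2** (Minimax regret). *Fix any finite video metric, finite weighted context graph and horizon $T$.*

*(a) There is an algorithm that, for every fixed sequence of contexts and rewards and every policy $f$, satisfies*
$$R_T(f)\le\Xi\sqrt{T\,W(\operatorname{var}(f))}.$$

*(b) For every $P\ge0$ and every algorithm, even one that knows $P$, there are a fixed sequence and a policy with $\operatorname{var}(f)\le P$ such that*
$$R_T(f)\ge\tfrac1{26}\min\big\{T,\sqrt{TW(P)}\big\}.$$

*Proof:* For (a), draw the two orderings and run the algorithm of Theorem 1. Jensen's inequality, Lemma 4 and $W\ge K$ give $\mathbb E\sqrt{K+D(f)}\le\lambda\sqrt{W(\operatorname{var}(f))}$.

For (b), take a pair $(\mathcal Q,S)$ attaining (1). Use one block for each part, present a context from that part throughout the block, and designate the videos of $S$. The chosen videos define a policy of variation at most $P$. Apply (9) and fix a realization attaining at least the average regret. ■

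### C. Drifting Tastes

Suppose users belong to $M$ groups, and the current user's group is revealed in each round. A comparator assigns each group a sequence of $T$ videos. Its *path length* is the total distance traveled by these sequences. Define the density of the catalog by
$$\Gamma=\max_{|S|\ge2}\frac{|S|}{\operatorname{diam}(S)}.$$

**Corollary 1.** *For every finite video metric and oblivious adversary, one algorithm has regret at most $\Xi\sqrt{T(MK+\Gamma P)}$ against every comparator of path length at most $P$, simultaneously for all $P$. Here $\Xi$ is evaluated at $N=MT$. For each $P$, every algorithm has worst-case regret $\Omega(\min\{T,\sqrt{T(MK+\Gamma P)}\})$.*

*Proof:* Use the pairs (group, time) as contexts, joined into $M$ paths with unit weights. A partition into $s$ parts cuts at least $s-M$ edges. Hence $W(P)\le MK+\Gamma P$, and Theorem 2(a) applies.

For the lower bound, use (9) twice. First take one block per group and designate all videos. Then take a single group, a set $S$ attaining $\Gamma$, and $1+\lfloor P/\operatorname{diam}(S)\rfloor$ blocks. ■

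We now return to the smoothness conditions of [1]. Let the videos be $[0,1]^{d_V}$ and the contexts $[0,1]^{d_C}$, with maximum norms, where $d_V\ge1$ and $d_C\ge0$. Contexts and mean rewards $\mu_t(v,c)$ are fixed in advance. Rewards lie in $[0,1]$ and are independent across rounds. Suppose there are maximizers $v_t^*(c)$ such that, for all $t,v,c,c'$,
$$|\mu_t(v,c)-\mu_t(v,c')|\le\|c-c'\|,\qquad \mu_t(v_t^*(c),c)-\mu_t(v,c)\le\|v-v_t^*(c)\|.$$
Suppose also that $\sum_t\|v_{t+1}^*(c)-v_t^*(c)\|\le P$ for every $c$. The means may otherwise change freely over time.

**Corollary 2.** *For fixed dimensions and known $P\in[0,T]$, the minimax expected regret against $v_t^*(c_t)$ is*
$$T^{\frac{d+1}{d+2}+o(1)}(1+P)^{\frac1{d+2}},\qquad d=d_V+d_C.$$

*Proof:* Put $g=1+\lceil(T/(1+P))^{1/(d+2)}\rceil$ and divide both spaces into cubes of side $1/g$. Use the context cubes as groups and the centers of the video cubes as the catalog. Then $MK=g^d$ and $\Gamma\le(2g)^{d_V}$.

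For a group with center $c$, round $v_t^*(c)$ to the catalog. Update the rounded video only when $v_t^*(c)$ is more than $1/g$ from its position at the last update. This sequence has length at most $2P$ and loses at most $3/g$ per round throughout the group. Corollary 1 bounds the regret by
$$3T/g+O\big(\Xi\sqrt{Tg^d(1+P)}\big),$$
which has the stated order because $\Xi=T^{o(1)}$.

For the lower bound, use $1+\lfloor P\rfloor$ epochs, each with one block for every context center $c_u$. In each epoch, choose independent uniform video centers $v_u$ and use Bernoulli rewards with
$$\mu(v,c)=\tfrac12+\max_u\big(\Delta-\|v-v_u\|-\|c-c_u\|\big)_+,\qquad \Delta=\frac1{10g}.$$
The smoothness conditions hold. The maximizers can be chosen to move only between epochs, by at most $1$ each time. A play anywhere in a video cube earns no more than its center, and its feedback can be simulated by mixing the center's reward with a fair coin. Thus (9) applies with $k=g^{d_V}$ and gives regret at least $T/(40g)$. ■

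If $d_C=0$ and the means are 1-Lipschitz, the same rounding argument gives this upper bound against every comparator path of length at most $P$, whether or not it is optimal in each round.

## VII. Complexity Analysis

Copies and their lists can be created when first used. In each round, each of the $J$ layers descends through at most $L+1$ copies, with lists of size $O(T+B^2)$. Once the two orderings have been drawn, time and storage are therefore polynomial in $T$, $N$ and $K$. We do not claim the sublinear storage of the SACT algorithm in [1].

Table I compares the regret bounds, omitting logarithmic factors and $\Xi$.

**TABLE I: Comparison with earlier algorithms**

| Setting | Earlier bound | This paper |
|---|---|---|
| Videos on a line, $S\ge1$ unit moves in time | $\sqrt{TKS}$ [2] | $\sqrt{T(K+S)}$ |
| Videos on a line, unit changes on $S\ge1$ edges of a context tree | $\sqrt{TKS}$ [8] | $\sqrt{T(K+S)}$ |
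| Model of Corollary 2, $P\ge1$ | $T^{\frac{d+2}{d+3}}P^{\frac1{d+3}}$ (Exp3.S on a grid) | $T^{\frac{d+1}{d+2}}P^{\frac1{d+2}}$ |

## VIII. Conclusions

Against an oblivious adversary, the quantity $W(P)$ determines the cost of competing with policies of bounded variation, up to the factor $\Xi$, for every finite video metric and context graph. A random cover tree and a random spanning forest suffice as an index, and the variation budget need not be known. Two questions remain open here: whether $\Xi$ can be replaced by a polylogarithmic factor, and what replaces $W(P)$ for the nonmetric dissimilarities that [1] also permits.
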